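# Global Convergence of FastICA with the tanh Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** FastICA is the standard algorithm for independent component analysis, and it is usually run with the tanh or the Gauss nonlinearity. To our knowledge, global convergence to a true source has been proved only for the polynomial, cumulant-based version. We prove it for tanh and Gauss whenever the sources are non-Gaussian scale mixtures of Gaussians, a class that includes the Laplace, logistic, Student and Bernoulli–Gaussian laws. In any dimension $d$, and even if all sources have different laws, one-unit FastICA converges to a true source from almost every start. Under a moment condition, $O(\log\log d)$ iterations suffice for identically distributed sources. Under the same condition, deflation FastICA with one reused sample of size $O(d^4)$ recovers all sources, identically distributed or not, from almost every start. Symmetric FastICA with tanh has no spurious attractor for Laplace or logistic sources, but it has one for seven sufficiently sparse sources. The proofs rest on the fact that, for these sources, FastICA is a generalized power method.

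## 1 INTRODUCTION

*Independent component analysis* (ICA) is a basic model of unsupervised feature learning. One observes $y=As$, where $A$ is an unknown invertible matrix and $s$ has independent coordinates, and the task is to estimate $A^{-1}$. The most widely used method is FastICA [8, 9]. After whitening the data, it repeats
$$w\leftarrow \mathbb E[g'(w^\top y)]\,w-\mathbb E[y\,g(w^\top y)],\qquad w\leftarrow w/\|w\| \tag{1}$$
for a fixed nonlinearity $g$. The update is often written with the opposite sign, which changes only the signs of the iterates.

For $g(t)=t^3$, iteration (1) is a tensor power method, and it finds a source from almost every start [6, 9]. The cubic is sensitive to outliers, so practitioners prefer $g(t)=\tanh t$ or the Gauss nonlinearity $g(t)=te^{-t^2/2}$. For these, the known guarantees of convergence to a source are local [8, 15, 19]. Wei [22] asked which points the iteration can converge to, and found bimodal sources for which both nonlinearities have spurious attractors. A global theorem must therefore restrict the sources.

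There are two obstacles. The contrast $\mathbb E\log\cosh(w^\top s)$ is not a sum of one term per source. Moreover, (1) is an approximate Newton step without a step size, so it is not clear that it improves the contrast at all. This leaves three questions.

- Does FastICA with its usual nonlinearities converge globally for the usual super-Gaussian source models?
- How many iterations and samples does it need?
- Do the deflation and symmetric versions have the same guarantees?

Our approach comes from the work of Shen, Xue, Zhang, Letaief and Lau [20] on dictionary learning by $\ell_p$-norm maximization. They handle a non-polynomial objective by conditioning on the support of a Bernoulli–Gaussian vector. The generalized power method [11] then multiplies each coordinate by a positive factor, and can be analyzed through ratios of coordinates. They suggest that their analysis may extend to ICA, but do not study (1). We condition on the latent variances of the sources in the same way. Iteration (1) then also multiplies each coordinate by a positive factor. Up to a common shift, these factors form the gradient of a convex function of the *squared* coordinates.

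### 1.1 Contributions

- We show that every step of population FastICA improves the contrast (Theorem 2.1). The one-unit iteration converges to a true source from almost every start, assuming only finite variance (Theorem 3.1).
- For identically distributed sources, we bound the number of iterations needed for accuracy $\epsilon$ by $O(\log\log(d/\epsilon))$ (Theorem 3.2).
- We prove that global convergence survives sampling, empirical whitening and deflation once the sample size is of order $d^4$ (Theorem 3.3). No sample splitting, restarts or special initialization are used.
- We prove that symmetric FastICA with tanh has no spurious attractor for a class containing the Laplace, logistic and hyperbolic secant laws (Theorem 3.4). This fails for general scale mixtures (Proposition 3.1).

### 1.2 Notations and Terminologies

**Norms:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. "Almost every" refers to surface measure on $\mathbb S^{d-1}$, with $d\ge2$.

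**Distributions:** A *Gaussian scale mixture* is a variable $\sqrt V Z$, where $V\ge0$ is independent of $Z\sim\mathcal N(0,1)$ [2]. The unit-variance Bernoulli–Gaussian law has $V=1/\theta$ with probability $\theta$, and $V=0$ otherwise.

**Attractors:** A fixed point is an *attractor* if all trajectories that start in some neighborhood converge to it. It is *spurious* if it does not separate the sources.

## 2 FASTICA AS A GENERALIZED POWER METHOD

In this section, we describe the model and derive the inequality behind our convergence results.

### 2.1 Problem Formulation

Throughout, the sources $s_j=\sqrt{V_j}Z_j$, $j=1,\dots,d$, are independent Gaussian scale mixtures. Each $V_j$ is non-constant with $\mathbb EV_j=1$. The laws of the $V_j$ may differ. The quantitative results also assume, for some $\kappa>0$,
$$\operatorname{Var}V_j\ge\kappa,\qquad \mathbb EV_j^6\le1/\kappa\qquad\text{for all }j. \tag{Q}$$
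The excess kurtosis of $s_j$ is $3\operatorname{Var}V_j$, so (Q) asks for kurtosis bounded away from zero and twelve bounded moments. Constants $c,C>0$ depend only on $g$ and $\kappa$, and may change from line to line.

The nonlinearity $g$ is odd and bounded, and
$$g'(t)=\int_0^\infty\cos(\xi t)f(\xi)\,d\xi \tag{2}$$
for a probability density $f>0$ with a finite exponential moment. Thus $g$ is real-analytic and each of its derivatives is bounded. Both standard choices qualify:
$$\tanh t:\ \ f(\xi)=\frac{\xi}{\sinh(\pi\xi/2)},\qquad\quad te^{-t^2/2}:\ \ f(\xi)=\sqrt{2/\pi}\,\xi^2e^{-\xi^2/2}.$$
So does $\alpha^{-1}\tanh(\alpha t)$ for every $\alpha>0$.

FastICA commutes with orthogonal changes of coordinates, so in the population setting we take $A=I$. Let $G(t)=\int_0^tg$, and define
$$h(w)=\mathbb E[g'(w^\top s)]w-\mathbb E[s\,g(w^\top s)],\qquad \sigma(w)=\|h(w)\|,\qquad F(w)=-2\,\mathbb EG(w^\top s).$$

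*One-unit FastICA* iterates $T(w)=h(w)/\sigma(w)$. Its correct limits are the vectors $\pm e_i$.

For a matrix $W$ with rows $w_k$, let $M(W)$ have rows $h(w_k)$, and put $F(W)=\sum_kF(w_k)$. *Symmetric FastICA* replaces $W\in\mathbb O(d)$ by a polar factor of $M(W)$, that is, by a maximizer of $\langle M(W),\cdot\rangle$ over $\mathbb O(d)$. Its correct limits are the signed permutation matrices.

### 2.2 Monotone ascent

Let $\mu$ be the law of $\lambda=\xi^2/2$ when $\xi$ has density $f$. For $u\ge0$ and $x\in[0,\infty)^d$, set
$$L_j(u)=\mathbb Ee^{-uV_j},\qquad a_j(u)=1+\frac{L_j'(u)}{L_j(u)},\qquad d\nu_x(\lambda)=\prod_jL_j(\lambda x_j)\,d\mu(\lambda),$$
$$c_j(x)=\int a_j(\lambda x_j)\,d\nu_x,\qquad k_j(x)=\int\lambda\,a_j'(\lambda x_j)\,d\nu_x,\qquad \Phi(x)=\int\frac{\prod_jL_j(\lambda x_j)-1}{\lambda}\,d\mu .$$

**Lemma 2.1** (Convexity in the squared coordinates). *Let $x=w\circ w$.*

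1. *We have $h_j(w)=w_jc_j(x)$ and $0\le c_j(x)\le1$, with $c_j(x)=0$ if and only if $x_j=0$.*
2. *We have $F(w)=\Phi(x)$. The function $\Phi$ is convex and $C^1$, and $\partial_j\Phi=c_j-\int d\nu_x$.*
3. *On the coordinates where $x_j>0$, we have $\nabla^2\Phi\succeq\operatorname{diag}(k_j)\succ0$.*
4. *The map $h$ is $C^1$. It is real-analytic wherever no coordinate of $w$ vanishes.*

**Theorem 2.1.** *Let $W$ and $W'$ have unit rows, and put $C_{kj}=c_j(w_k\circ w_k)$. Then*
$$F(W')-F(W)\ \ge\ 2\langle M(W),W'-W\rangle+\sum_{k,j}C_{kj}(W'_{kj}-W_{kj})^2. \tag{3}$$
*Every step of one-unit or symmetric FastICA that changes the iterate strictly increases $F$.*

*Remark.* Up to a constant, the right side of (3) is the convex quadratic $\sum C_{kj}W_{kj}'^2$. A FastICA step is exactly one generalized power step on this minorant. The proofs are in Section A.

## 3 GLOBAL CONVERGENCE

In this section, we treat the sphere, then finite samples, and finally the orthogonal group.

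### 3.1 Convergence over the sphere

**Theorem 3.1.** *The map $T$ has exactly one fixed point for each nonempty support and each choice of signs on it. One-unit FastICA converges from every start. From almost every start, the limit is one of $\pm e_1,\dots,\pm e_d$.*

When the sources share a law, the order of the magnitudes $|w_j|$ is preserved. The ratio argument of [20] then gives a rate.

**Theorem 3.2.** *Assume (Q), and let the sources be identically distributed. Let $w^{(0)}$ be uniform on the sphere, let $i$ index its largest coordinate in absolute value, and let $\delta,\epsilon\in(0,1/2)$. With probability at least $1-\delta$,*
$$\|w^{(t)}-\operatorname{sign}(w^{(0)}_i)e_i\|\le\epsilon\qquad\text{for all }\ t\ge C\big(\log(1/\delta)+\log\log(4d/\epsilon)\big).$$

*Remark.* Both theorems are proved in Section B. When the laws differ, the leading coordinate can change along the trajectory, so the proof of Theorem 3.1 uses (3) instead of ratios.

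### 3.2 Finite samples

Given $n$ independent copies of the centered vector $y=As$, write $\hat{\mathbb E}$ for the sample average.

**Algorithm 1** (Deflation FastICA [8]).

1. Compute $\hat\Sigma_y=\hat{\mathbb E}yy^\top$ and the whitened data $z=\hat\Sigma_y^{-1/2}y$. Put $\hat h(w)=\hat{\mathbb E}[g'(w^\top z)]w-\hat{\mathbb E}[z\,g(w^\top z)]$.
2. For $l=1,\dots,d$, let $\Pi$ project onto $\{q_1,\dots,q_{l-1}\}^\perp$. Draw $w$ from any density on the unit sphere of this subspace. Iterate $w\leftarrow\Pi\hat h(w)/\|\Pi\hat h(w)\|$, and let $q_l$ be the limit.
3. Return $\hat W=[q_1,\dots,q_d]^\top\hat\Sigma_y^{-1/2}$.

**Theorem 3.3.** *Assume (Q), let $\delta\in(0,1)$, and let $n\ge Cd^4/\delta^2$. With probability at least $1-\delta$ over the sample, the following holds almost surely over the starting vectors. Every stage of Algorithm 1 converges, and there is a signed permutation matrix $P$ with*
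$$\frac1{\sqrt d}\|\hat WA-P\|_F\le\frac C\delta\sqrt{\frac dn}.$$

*Remark.* The rate $\sqrt{d/n}$ is the one that Auddy and Yuan [3] show to be minimax for ICA. Although $T$ has $3^d-1$ fixed points, polynomially many samples suffice because all of them are hyperbolic with dimension-free constants. Section C contains the proof.

### 3.3 The orthogonal group

Call a source *of Pólya type* if $V=b_0+\sum_{l\ge1}b_lE_l$, where $b_l\ge0$ and the $E_l$ are independent standard exponential variables. Such a source is a sum of independent Laplace variables and a Gaussian. The product formulas for $\sinh$ and $\cosh$ show that the logistic and hyperbolic secant laws are of this type.

**Theorem 3.4.** *Let $g=\tanh$, and let all sources be of Pólya type. Every limit point of population symmetric FastICA is a critical point of $F$ on $\mathbb O(d)$. At each critical point other than a signed permutation, $F$ has a direction of strictly positive second derivative. The attractors are exactly the signed permutations.*

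Some restriction beyond scale mixtures is necessary here.

**Proposition 3.1.** *Let $g$ be any nonlinearity allowed in Section 2.1, and take seven Bernoulli–Gaussian sources with the same parameter $\theta$. For all sufficiently small $\theta$, the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$ is a spurious attractor of population symmetric FastICA.*

*Remark.* For these sources, deflation succeeds from almost every start, while the symmetric algorithm fails on an open set of starts. Both results are proved in Section D.

## 4 RELATED WORKS

**Convergence of FastICA:** Global results for the cubic appear in [6, 9], and local results for general $g$ in [8, 15, 19]. Regalia and Kofidis [17] give step-size conditions for monotone convergence to a local extremum, which need not be a source. Lee, Rokni and Sompolinsky [13] relate fixed-point ICA to the EM algorithm. The closest work is that of Wei [22], who shows that attractors are local optima and can be spurious. Ricci, Bardone and Goldt [18] study a model with one non-Gaussian direction. They show that $d^4$ is the sample size at which a single FastICA step finds it. Auddy and Yuan [3] need only about $d^2$ samples, using the cubic and a dedicated initialization. Our results concern the unmodified iteration with $d$ competing sources.

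**Hidden convexity and super-Gaussian sources:** Belkin, Rademacher and Voss [4] use convexity in the squared coordinates for objectives with one additive term per source. Kumar et al. [12] design contrasts of that additive form which do not use cumulants. The log cosh and Gauss contrasts are not additive. Benveniste, Goursat and Ruget [5] analyze gradient methods for blind deconvolution of identically distributed super-Gaussian inputs. Palmer et al. [16] relate strong super-Gaussianity to local stability. Conditioning on variances is also a standard route to moment and entropy inequalities for Gaussian mixtures [7].

**Other tools:** Our null-set argument follows the pattern of [14]. That deflation errors need not accumulate is known for tensor power methods [1]. Jin [10] used rank-two ascent directions to show that the entrywise $\ell_4$ norm has no spurious local maxima on $\mathbb O(d)$. The proof of Theorem 3.4 uses directions of this kind, together with a curvature inequality for tanh.

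## 5 CONCLUSIONS

For Gaussian scale mixture sources, FastICA with its standard nonlinearities is a generalized power method. Its deflation version converges globally, both in the population and with polynomially many samples.

Several questions remain. Our iteration bound covers only identically distributed sources in the population setting. We do not claim that the exponent in $n\gtrsim d^4$ is optimal. For the symmetric algorithm we exclude spurious attractors, but do not prove convergence from almost every start.

---

# Supplementary Materials

## A Monotone Ascent

### A.1 Proof of Lemma 2.1

Given $V=(V_j)$, the vector $s$ is Gaussian and $w^\top s\sim\mathcal N(0,\langle V,x\rangle)$. By (2) and Gaussian integration by parts,
$$\mathbb E[g'(w^\top s)\mid V]=\int e^{-\lambda\langle V,x\rangle}d\mu,\qquad \mathbb E[s_jg(w^\top s)\mid V]=w_jV_j\,\mathbb E[g'(w^\top s)\mid V].$$
Hence $h_j(w)=w_j\int\mathbb E[(1-V_j)e^{-\lambda\langle V,x\rangle}]\,d\mu$, which equals $w_jc_j(x)$ by independence.

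Let $\mathbb E_u$ denote expectation after reweighting the law of $V_j$ by $e^{-uV_j}$. Then $a_j(u)=1-\mathbb E_uV_j\le1$ and $a_j(0)=0$. Also $a_j'(u)=\operatorname{Var}_uV_j>0$ for $u>0$. This proves part 1.

Integrating (2) twice gives $G(t)=\int(1-\cos\xi t)\xi^{-2}f(\xi)\,d\xi$. Therefore
$$F(w)=\int\lambda^{-1}\big(\mathbb Ee^{-\lambda\langle V,x\rangle}-1\big)\,d\mu=\Phi(x).$$
This is convex in $x$. Since $\mathbb EV_j=1$, we may differentiate once under the integral, which gives part 2.

The integrands that define $\Phi$ and $c_j$ are holomorphic where $\operatorname{Re}x_j>0$, and locally bounded there uniformly in $\lambda$. So $\Phi$ and $c_j$ are analytic in the positive coordinates. With $a_j$ evaluated at $\lambda x_j$,
$$\partial_i\partial_j\Phi=\delta_{ij}k_j+\int\lambda(1-a_i)(1-a_j)\,d\nu_x. \tag{4}$$
This proves part 3 and the analyticity in part 4. Finally, $h$ is $C^1$ by dominated convergence, because $s$ has finite variance and $g',g''$ are bounded. ∎

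If the $V_j$ have finite variance, the same differentiation shows that $\Phi$ is $C^2$ and that (4) holds on the closed orthant.

### A.2 Proof of Theorem 2.1

For unit vectors $w,w'$, the entries of $x'-x$ sum to zero. The common shift in $\nabla\Phi$ therefore cancels, and convexity gives
$$\Phi(x')-\Phi(x)\ge\sum_jc_j(x)(w_j'^2-w_j^2)=2\langle h(w),w'-w\rangle+\sum_jc_j(x)(w_j'-w_j)^2 .$$
Summing over rows gives (3).

For a FastICA step, both terms on the right of (3) are nonnegative. If the second vanishes, then $W'$ agrees with $W$ on the support of $W$. The rows have unit length, so $W'=W$. ∎

We will use the following consequence. For unit vectors $w,w'$,
$$F(w')-F(w)\ge2\langle h(w),w'-w\rangle=\sigma(w)\big(\|Tw-w\|^2-\|Tw-w'\|^2\big). \tag{5}$$

## B Convergence over the Sphere

### B.1 Proof of Theorem 3.1

**Fixed points.** A unit vector with support $\Omega$ is fixed exactly when $c_j(x)$ is constant over $j\in\Omega$. This says that $x$ is a critical point of $\Phi$ on the relatively open face of the simplex indexed by $\Omega$. By strict convexity there is at most one such point.

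To see that one exists, minimize $\Phi$ over the closed face. Suppose the minimizer had $x_j=0<x_i$ with $i,j\in\Omega$. The derivative along $e_j-e_i$ would be $-c_i<0$, which is impossible. So the minimizer lies in the open face.

**Convergence.** The function $\sigma$ is continuous and positive on the sphere, and $F$ is bounded. By (5), $\sum_t\|w^{(t+1)}-w^{(t)}\|^2<\infty$. Thus every limit point is fixed. There are finitely many fixed points and the steps tend to zero, so the sequence converges.

**Linearization.** Let $p$ be a fixed point with support $\Omega$, and write $\sigma_p=\sigma(p)$. Then $c_j=\sigma_p$ on $\Omega$. Put
$$K_p=\sigma_p^{-1}(I-pp^\top)\,Dh(p)\,(I-pp^\top),\qquad U_p=\{v:\operatorname{supp}v\subseteq\Omega,\ v\perp p\}.$$
The matrix $K_p$ agrees with $DT(p)$ on tangent vectors.

For $j\notin\Omega$, row $j$ and column $j$ of $Dh(p)$ vanish. Indeed, $h_j=w_jc_j$ with $c_j=0$ at $p$, and every other $h_i$ is even in $w_j$. Thus $K_p$ vanishes on $U_p^\perp$ and maps into $U_p$.

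On $\Omega$, the Jacobian of $(c_j)$ differs from $\nabla^2\Phi$ by a matrix with identical rows. That difference contributes a matrix with range $\mathbb Rp$ to $Dh(p)$, and the projection removes it. So $K_p$ is symmetric, and for nonzero $v\in U_p$,
$$v^\top K_pv=\|v\|^2+\frac2{\sigma_p}(p\circ v)^\top\nabla^2\Phi\,(p\circ v)>\|v\|^2. \tag{6}$$

**Avoiding the wrong limits.** Let $|\Omega|\ge2$. Since $T$ is $C^1$, Lemma E.1 applies to a small neighborhood of $p$. The set $N_p$ of points whose orbits never leave that neighborhood is therefore null.

The map $T$ preserves each open orthant of the sphere and is analytic there. Each such orthant contains a fixed point of full support, at which $DT$ is injective on the tangent space by (6). By Lemma E.2, preimages of null sets are null. Every start that converges to $p$ lies in the null set $\bigcup_tT^{-t}(N_p)$. ∎

### B.2 Dimension-free estimates

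**Lemma B.1.** *Assume (Q). There are constants $0<\gamma\le\Gamma$ such that, for $x,x'$ in the simplex and $z\in[0,1]$,*
$$\gamma\le\int\lambda a_j'(\lambda z)\,d\nu_x\le\Gamma,\qquad \gamma x_j\le c_j(x)\le\Gamma x_j, \tag{7}$$
$$\sum_j(c_j(x)-c_j(x'))(x_j-x_j')\ge\gamma\|x-x'\|^2. \tag{8}$$
*On the sphere, $\gamma/d\le\gamma(\sum_jx_j^3)^{1/2}\le\sigma(w)\le1$. If $\|w\|\le1$, then*
$$\|Dh(w)\|\le C\|w\|_\infty^2,\qquad\|D^2h(w)\|\le C\|w\|_\infty. \tag{9}$$

*Proof.* Reweighting by a decreasing function does not increase the moments of $V_j$. So $a_j'\le C$ and $|a_j''|=|\mathbb E_u(V_j-\mathbb E_uV_j)^3|\le C$. Since $a_j'(0)\ge\kappa$, we have $a_j'\ge\kappa/2$ on an interval $[0,u_0]$ with $u_0$ constant.

Jensen's inequality gives $e^{-\lambda}d\mu\le d\nu_x\le d\mu$. The first part of (7) follows, with $\gamma=\frac\kappa2\int_0^{u_0}\lambda e^{-\lambda}d\mu$. Integrating it in $z$ gives the second part, and hence the bounds on $\sigma$. By (4), $\nabla^2\Phi\succeq\gamma I$ on the simplex, which gives (8).

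For (9), write $h=\int\Lambda\psi\,d\mu$, where $\Lambda=\prod_jL_j(\lambda w_j^2)$ and $\psi_j=w_ja_j(\lambda w_j^2)$. We have $\partial_j\Lambda=-2\lambda w_j(1-a_j)\Lambda$. So on the unit ball,
$$\Lambda\le1,\qquad\|\nabla\Lambda\|\le2\lambda,\qquad\|\nabla^2\Lambda\|\le C(\lambda+\lambda^2).$$
The map $\psi$ acts coordinatewise and $a_j(u)\le Cu$. Hence
$$\|\psi\|,\ \|D\psi\|\le C\lambda\|w\|_\infty^2,\qquad\|D^2\psi\|\le C(\lambda+\lambda^2)\|w\|_\infty.$$
The product rule gives (9), since $\mu$ has all moments. ∎

From now on, $\tau=\gamma/\Gamma\in(0,1]$.

### B.3 Proof of Theorem 3.2

Suppose $x_i$ is the largest coordinate, and let $\rho=x_j/x_i$ for some $j\ne i$. All $a_j$ coincide, so (7) gives $c_i-c_j\ge\gamma(x_i-x_j)$. Together with the second part of (7), this yields
$$c_j/c_i\le\min\{1-\tau(1-\rho),\ \rho/\tau\}.$$
The next ratio is $\rho_+=\rho\,(c_j/c_i)^2$. Using $(1-u)^{-2}\ge1+2u$, we obtain
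$$\frac1{\rho_+}-1\ge(1+2\tau)\Big(\frac1\rho-1\Big),\qquad\frac{\rho_+}\tau\le\Big(\frac\rho\tau\Big)^3. \tag{10}$$

Write $w^{(0)}$ as a normalized standard Gaussian vector. Let $Y_1>Y_2$ be the two largest absolute entries of that Gaussian vector. Given $Y_2$, the variable $Y_1$ is half-normal conditioned to exceed $Y_2$. The half-normal hazard rate at $y$ is at most $y+1$. So for $b\le1$,
$$\mathbb P\big(Y_1^2\le(1+b)Y_2^2\big)\le\tfrac b2\,\mathbb E\big[Y_2(\sqrt2Y_2+1)\big]\le Cb\log(2d).$$
Thus, with probability at least $1-\delta$, initially $1/\rho-1\ge c\delta/\log(2d)$ for every $j\neq i$.

By the first part of (10), all ratios are below $\tau/2$ after $C(\log(1/\delta)+\log\log(4d))$ steps. By the second part, they are below $2^{-3^t}$ after $t$ further steps. Signs are preserved, and the squared error is at most $2(1-x_i)\le2d\max_j\rho$. The theorem follows. ∎

## C Finite Samples

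We first prove that global convergence holds for every small analytic perturbation of $h$. We then check that each stage of Algorithm 1 is such a perturbation. Assumption (Q) holds throughout.

### C.1 Stability of global convergence

**Theorem C.1.** *There is a constant $\varepsilon>0$ with the following property. Let $\tilde h$ be real-analytic, and suppose that on the closed unit ball*
$$\|\tilde h-h\|\le\eta\le\varepsilon d^{-3/2},\qquad\|D\tilde h-Dh\|\le\varepsilon/d.$$
*Then the iterates of $\tilde T=\tilde h/\|\tilde h\|$ converge from almost every start to a point within $C\eta$ of some $\pm e_i$.*

*Proof.* Write $\Delta(w)=\|Tw-w\|$. For a fixed point $p$ of $T$, let
$$B_p(r)=\{w\in\mathbb S^{d-1}:\|w-p\|\le r\sqrt{\sigma_p}\}.$$
We choose small constants $R$, $R'$, $r$ and $\varepsilon$, in this order. Since $\sigma\ge\gamma/d$ on the sphere, $\tilde T$ is well defined there and
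$$\|\tilde Tw-Tw\|\le2\eta/\sigma(w)\le C\varepsilon\sqrt{\sigma(w)}. \tag{11}$$

**Step 1: estimates near a fixed point.** By (7), $\sigma_p/\Gamma\le p_j^2\le\sigma_p/\gamma$ on the support of $p$. So (6) gives $K_p\succeq(1+2\tau)I$ on $U_p$, and (9) gives $\|K_p\|\le C$.

Consider the convex set $\{\|w\|\le1,\ \|w-p\|\le R\sqrt{\sigma_p}\}$. On it, $\|w\|_\infty\le C\sqrt{\sigma_p}$. By (9),
$$\|h(w)-h(p)\|\le CR\sigma_p,\qquad\|Dh(w)-Dh(p)\|\le CR\sigma_p.$$
For small $R$ this gives $\sigma_p/2\le\sigma(w)\le2\sigma_p$. From $DT=(I-TT^\top)Dh/\sigma$, we see that $DT$ and $D\tilde T$ are within $C(R+\varepsilon)$ of $DT(p)$ on this set.

For $w,w'\in B_p(R)$, we also have $|\langle p,w-w'\rangle|=|\langle p-\frac{w+w'}2,w-w'\rangle|\le R\|w-w'\|$. Hence, for small $R$ and $\varepsilon$,
$$\|\tilde Tw-\tilde Tw'-K_p(w-w')\|\le\tfrac\tau2\|w-w'\|\qquad(w,w'\in B_p(R)), \tag{12}$$
and the same holds for $T$.

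All eigenvalues of $K_p-I$ have absolute value at least $\tau$. Applying (12) to $T$ with $w'=p$, and (5) to the pair $w,p$ in both orders, we get
$$\Delta(w)\ge\tfrac\tau2\|w-p\|,\qquad|F(w)-F(p)|\le C\sigma_p\|w-p\|^2\qquad(w\in B_p(R)). \tag{13}$$
By (11) and (12), $\tilde T$ maps $B_p(u)$ into $B_p(Cu+C\varepsilon)$ for $u\le R$. Choose $R'<R$ so that $\tilde TB_p(R')\subseteq B_p(R)$ for small $\varepsilon$.

**Step 2: short steps occur only near fixed points.** Call a unit vector $w$ *slow* if $\Delta(w)\le r\sqrt{\sigma(w)}$. We claim that every slow $w$ lies in some $B_p(Cr)$.

Write $\sigma=\sigma(w)$ and $c_j=c_j(x)$. Slowness means
$$\sum_jx_j(c_j-\sigma)^2\le r^2\sigma^3.$$
Let $\Omega=\{j:c_j\ge\sigma/2\}$, which is nonempty because $\sigma^2=\sum_jx_jc_j^2$. On $\Omega$ we have $x_j\ge\sigma/(2\Gamma)$. Therefore
$$\zeta:=\sum_{j\notin\Omega}x_j\le4r^2\sigma,\qquad\sum_{j\in\Omega}(c_j-\sigma)^2\le2\Gamma r^2\sigma^2.$$
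Let $p$ be the fixed point with support $\Omega$ and the signs of $w$, and put $x'=p\circ p$. By Lemma B.1,
$$\frac\gamma{|\Omega|}\le\sigma_p\le\frac\Gamma{|\Omega|},\qquad\frac{\gamma(1-\zeta)^{3/2}}{|\Omega|}\le\sigma\le\frac{2\Gamma}{|\Omega|}.$$
So $\sigma$ and $\sigma_p$ agree up to constant factors. Since $\sum_{j\in\Omega}(x_j-x_j')=-\zeta$, inequality (8) gives
$$\gamma\|x-x'\|^2\le\sum_{j\in\Omega}(c_j-\sigma)(x_j-x_j')+(\sigma_p-\sigma)\zeta+\sum_{j\notin\Omega}c_jx_j\le Cr\sigma\|x-x'\|+Cr^2\sigma^2.$$
Hence $\|x-x'\|\le Cr\sigma$. On $\Omega$, $|w_j-p_j|\le C|x_j-x_j'|/\sqrt\sigma$. Thus $\|w-p\|^2\le Cr^2\sigma+\zeta\le Cr^2\sigma_p$, as claimed.

**Step 3: every orbit eventually stays in one set $B_p(R')$.** Suppose that an orbit $(w_t)$ of $\tilde T$ does not. We show that after each time $t$ there is a time at which $F$ exceeds $F(w_t)$ by $c/d^2$. This contradicts the boundedness of $F$.

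If $w_t$ is not slow, then (5) and (11), with $\varepsilon$ small compared with $r$, give
$$F(w_{t+1})-F(w_t)\ge\tfrac12\sigma(w_t)\Delta(w_t)^2\ge\tfrac12r^2\gamma^2/d^2. \tag{14}$$

If $w_t$ is slow, then $w_t\in B_p(Cr)\subseteq B_p(R')$ for some $p$. Let $t'$ be the first later time with $w_{t'}\notin B_p(R')$. Then $w_{t'}\in B_p(R)$, and (13) gives $\Delta(w_{t'})\ge\frac\tau2R'\sqrt{\sigma_p}$. For small $r$, this point is not slow.

Let $t''\in[t,t')$ be the last slow time before $t'$. By (13), $w_{t''}\in B_p(Cr)$, and therefore $w_{t''+1}\in B_p(Cr)$. By (13) again,
$$F(w_{t''+1})\ge F(w_t)-Cr^2\sigma_p^2.$$
The steps taken at times $t''+1,\dots,t'$ all satisfy (14). The last one gains at least $\tau^2R'^2\sigma_p^2/16$. For $r$ small compared with $R'$, we conclude that $F(w_{t'+1})\ge F(w_t)+c/d^2$.

**Step 4: identifying the limit.** Suppose $p$ has at least two nonzero coordinates. By (12) and Lemma E.1, the points whose orbits stay in $B_p(R')$ form a null set. The map $\tilde T$ is analytic on the connected sphere. By (12), its derivative is injective on the tangent space at any fixed point of $T$ with full support. Lemma E.2 then shows that almost every orbit avoids these null sets.

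So almost every orbit eventually stays in $B_p(R')$ with $p=\pm e_i$. There $K_p=0$, so (12) says that $\tilde T$ contracts distances by a factor of at most $1/2$. The orbit converges to a fixed point $q$ of $\tilde T$, and
$$\|q-p\|\le\tfrac12\|q-p\|+\|\tilde Tp-p\|\le\tfrac12\|q-p\|+2\eta/\gamma.\qquad∎$$

### C.2 Concentration

Let $\hat\Sigma=\hat{\mathbb E}ss^\top$ and $S=\hat\Sigma^{-1/2}$. The matrix $\hat\Sigma_y^{-1/2}A\hat\Sigma^{1/2}$ is orthogonal. After this rotation, we may take the whitened data to be $z=Ss$. Then $\hat WA=QS$, where $Q$ has rows $q_l$.

**Lemma C.1** (Concentration). *Let $n\ge Cd^4/\delta^2$ and $\eta=C\delta^{-1}\sqrt{d/n}$. With probability at least $1-\delta$, we have $\|S-I\|\le\eta$ and, on the unit ball,*
$$\|\hat h-h\|\le\eta,\qquad\|D\hat h-Dh\|\le\sqrt d\,\eta.$$

*Proof.* By Jensen's inequality and (Q), $\mathbb E(v^\top s)^{12}\le C$ for unit $v$, and $\mathbb E(\|s\|^2/d)^6\le C$. Put
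$$H=\sup_{\|v\|=1}\hat{\mathbb E}\big[(1+\|s\|^2/d)(v^\top s)^4\big].$$
Compare the empirical mean of the tensor $(1+\|s\|^2/d)s^{\otimes4}$ with its expectation in Frobenius norm. This gives $\mathbb EH\le C+Cd^2/\sqrt n\le C$.

Consider five classes of functions of $s$, indexed by $u,v,w$ in the ball of radius 2:
$$g'(w^\top s),\quad(v^\top s)g(w^\top s),\quad(v^\top s)g''(w^\top s),\quad(u^\top s)(v^\top s),\quad(u^\top s)(v^\top s)g'(w^\top s).$$
By Cauchy–Schwarz, the map from parameters to the empirical $L^2$ space is Lipschitz. The constant is $C\sqrt{1+H}$ for the first four classes and $C\sqrt{d(1+H)}$ for the fifth. Each class contains a constant function.

Apply symmetrization and Dudley's inequality [21] over a bounded subset of $\mathbb R^{3d}$. The expected supremum of $|\hat{\mathbb E}-\mathbb E|$ is at most $C\sqrt{d/n}$ for the first four classes, and at most $Cd/\sqrt n$ for the fifth. By Markov's inequality, all five bounds hold simultaneously with probability $1-\delta$, after multiplication by $5/\delta$.

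The fourth class bounds $\|\hat\Sigma-I\|$, and hence $\|S-I\|$. Next,
$$\hat h(w)=\hat{\mathbb E}[g'((Sw)^\top s)]\,w-S\,\hat{\mathbb E}[s\,g((Sw)^\top s)].$$
The first two classes bound the error of replacing $\hat{\mathbb E}$ by $\mathbb E$ in $\hat h$. The first, third and fifth classes bound this error in $D\hat h$.

Finally, the maps $w\mapsto\mathbb Eg'(w^\top s)$ and $w\mapsto\mathbb E[s\,g(w^\top s)]$, and their first two derivatives, are bounded by $C$. So replacing $S$ by $I$ costs at most $C\|S-I\|$ in both estimates. ∎

### C.3 Proof of Theorem 3.3

Work on the event of Lemma C.1. By enlarging the constant in the sample size, we can make $\eta d^{3/2}$ smaller than any given constant.

We show by induction that stage $l$ selects a new coordinate, and that $q_l$ has norm at most $C_1\eta$ on the coordinates not yet selected. The constant $C_1$ is fixed below.

**The current subspace.** Consider a stage, and let $J$ be the set of unselected coordinates. Let the columns of $U$ be an orthonormal basis of the current subspace. Write $U_1$ for the rows of $U$ in $J$, and $U_2$ for the others. By polar decomposition, we may choose the basis so that $U_1=(I-U_2^\top U_2)^{1/2}$.

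The earlier vectors $q_l$ and the columns of $U$ form an orthogonal matrix. Its two off-diagonal blocks have the same Frobenius norm. So the induction hypothesis gives
$$\vartheta^2:=\|U_2\|_F^2=\sum_l\|(q_l)_J\|^2\le C_1^2d\eta^2\le\eta.$$
In particular, $\|U_1-I\|\le\vartheta^2$.

**The current iteration.** In the basis $U$, the stage iterates $\tilde h(v)=U^\top\hat h(Uv)$, followed by normalization. Let $h^J$ be the population map of the sources in $J$.

The block $h_J$ of $h$ is even in the coordinates outside $J$, and it equals $h^J$ when they vanish. The other block of $h$ is odd in those coordinates. By (9), on the unit ball,
$$\|h_J(Uv)-h^J(v)\|\le C\vartheta^2,\qquad\|h_{J^c}(Uv)\|\le C\vartheta.$$
In $U^\top h(Uv)$, the second block is multiplied by $U_2^\top$. Using Lemma C.1, and (9) again for the derivative, we obtain
$$\|\tilde h-h^J\|\le\eta+C\vartheta^2\le C\eta,\qquad\|D\tilde h-Dh^J\|\le\sqrt d\,\eta+C\vartheta.$$
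Both hypotheses of Theorem C.1 hold when $\eta d^{3/2}$ is small.

Thus the stage converges almost surely to some $v$ with $\|v\mp e_i\|\le C\eta$ and $i\in J$. When $|J|=1$ this is immediate. The new vector $Uv$ has norm at most $C\eta+\vartheta^2\le C_1\eta$ on $J\setminus\{i\}$. This defines $C_1$ without circularity, because the last bound uses only $\vartheta^2\le\eta$. The induction is complete.

**The error.** Reorder the coordinates and change signs so that stage $l$ selects $+e_l$. Write $Q=I+E$. The strict upper triangle of $E$ has Frobenius norm at most $C_1\sqrt d\,\eta$. Each row of $E$ has norm at most $C\sqrt d\,\eta$, so $\|E\|_F\le Cd\eta$ is small.

Orthogonality gives $E+E^\top=-EE^\top$. Therefore
$$\|E\|_F\le2C_1\sqrt d\,\eta+C\|E\|_F^2,$$
and so $\|E\|_F\le C\sqrt d\,\eta$. Finally, $\|QS-I\|_F\le\|E\|_F+\sqrt d\,\|S-I\|\le C\sqrt d\,\eta$. ∎

## D The Orthogonal Group

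### D.1 Proof of Theorem 3.4

**Lemma D.1** (Curvature). *If $g=\tanh$ and $s_i$ is of Pólya type, then $2x_ik_i(x)>c_i(x)$ for every $x$ in the simplex with $x_i>0$.*

*Proof.* Here $L_i(u)=e^{-b_0u}\prod_{l\ge1}(1+b_lu)^{-1}$ and $\sum_{l\ge0}b_l=1$. Consequently
$$a_i(u)=\sum_{l\ge1}b_l\frac{b_lu}{1+b_lu},\qquad2ua_i'(u)-a_i(u)=\sum_{l\ge1}b_l\frac{b_lu\,(1-b_lu)}{(1+b_lu)^2}.$$
We put $u=\lambda x_i$ and show that each term with $b_l>0$ has positive $\nu_x$-integral.

The density of $\mu$ is proportional to $\lambda^{-1/2}/\chi(\lambda)$, where
$$\chi(\lambda)=\sum_{m\ge0}\frac{(\pi^2\lambda/2)^m}{(2m+1)!}.$$
This function is convex and increasing, with $\chi(0)=1$. Also $\chi(1)>1+4.9/6+4.9^2/120>2$.

Let $b=b_lx_i\in(0,1]$, and substitute $v=b\lambda$. The product $\prod_jL_j(\lambda x_j)$ equals $\ell(v)/(1+v)$, where $\ell$ is positive and nonincreasing. So the integral is a positive multiple of
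$$\int_0^\infty\frac{\sqrt v\,(1-v)}{(1+v)^4}\,\omega(v)\,dv,\qquad\omega(v)=\frac{(1+v)\,\ell(v)}{\chi(v/b)}. \tag{15}$$

The convex function $\chi(v/b)-\frac12\chi(1/b)(1+v)$ is negative at $0$ and vanishes at $1$. It is therefore negative on $[0,1)$ and positive on $(1,\infty)$. Hence $\omega(v)-\omega(1)$ has the sign of $1-v$.

With $\omega$ replaced by a constant, the integral in (15) vanishes, as the substitution $v\mapsto1/v$ shows. So (15) is positive. ∎

**Limit points.** Suppose $(W^{(t)},W^{(t+1)})\to(W,W')$ along a subsequence. The increments of $F$ tend to zero, so both terms on the right of (3) vanish for the pair $W,W'$. As in Section A.2, $W'=W$. Thus $W$ maximizes $\langle M(W),\cdot\rangle$, and $W^\top M(W)$ is symmetric. The derivative of $F$ along a tangent vector $X$ is $2\langle M(W),X\rangle$, so this symmetry is exactly the condition for a critical point.

**An ascent direction.** Let $W$ be a critical point that is not a signed permutation. Among the entries with $0<|W_{ki}|<1$, choose one that maximizes $C_{ki}$. Put $\alpha=W_{ki}$, let $w$ be row $k$, and define
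$$J=we_i^\top-e_iw^\top,\qquad W(t)=We^{tJ},\qquad X=WJ=e_ke_i^\top-(We_i)w^\top.$$
No entry of row $k$ or column $i$ has absolute value 1. So our choice of $(k,i)$ gives
$$N:=\sum_{j\ne i}C_{kj}W_{kj}^2+\sum_{l\ne k}C_{li}W_{li}^2\le2C_{ki}(1-\alpha^2).$$
We have $J^2=\alpha(we_i^\top+e_iw^\top)-ww^\top-e_ie_i^\top$. Since $W^\top M$ is symmetric, $\langle M,WJ^2\rangle=-N$. Keeping only row $k$ and column $i$ gives
$$\sum_{l,j}C_{lj}X_{lj}^2\ge C_{ki}(1-\alpha^2)^2+\alpha^2N.$$
For $W'=W(t)$, the right side of (3) has no linear term in $t$. Its coefficient of $t^2$ is therefore at least
$$C_{ki}(1-\alpha^2)^2-(1-\alpha^2)N\ge-C_{ki}(1-\alpha^2)^2.$$

Inequality (3) discards the nonnegative Taylor remainder of $\Phi$ in each row. We restore it in row $k$. There $x_i=\alpha^2$, and $x_i$ moves with velocity $2\alpha(1-\alpha^2)$. By (4), the remainder is at least $2t^2\alpha^2(1-\alpha^2)^2k_i(x)+o(t^2)$. Altogether,
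$$F(W(t))-F(W)\ge t^2(1-\alpha^2)^2\big(2x_ik_i(x)-c_i(x)\big)+o(t^2).$$
The coefficient is positive by Lemma D.1.

**Attractors.** By Theorem 2.1, an attractor is a local maximum of $F$, and hence a signed permutation.

Conversely, let $W$ be near a signed permutation $P$. By (7), $M(W)=DP+O(\|W-P\|^3)$, where $D$ is positive diagonal and bounded away from zero. The polar factor of $DP$ is $P$. So the next iterate is within $O(\|W-P\|^3)$ of $P$, and $P$ is an attractor. ∎

### D.2 Proof of Proposition 3.1

Let $W$ be the stated matrix, with indices modulo 7. Its nonzero entries are at $(k,k+b)$ for $b\in\{0,1,2,4\}$. Any two rows share exactly two nonzero positions, and the two products have opposite signs. The same holds for columns. In particular, $W$ is orthogonal.

The sources are identically distributed, so $c_j$ and $k_j$ take common values $c_*$ and $k_*$ on the support of each row. Thus $M(W)=c_*W$, and $W$ is fixed.

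**Linearization.** Let $X$ be tangent at $W$, and let $X_{\rm on}$ be its restriction to the support of $W$. Within the support of a row, $\partial_lc_j-\delta_{jl}k_*$ does not depend on $l$. Also $\sum_lW_{kl}X_{kl}=0$. It follows that
$$DM(W)[X]=(c_*+k_*/2)\,X_{\rm on}.$$
The derivative of the polar factor at $c_*W$ is $c_*^{-1}$ times the projection onto the tangent space. So the derivative of the iteration has norm at most
$$\Big(1+\frac{k_*}{2c_*}\Big)\varrho,\qquad\varrho=\max_{X\ne0\text{ tangent}}\frac{\|X_{\rm on}\|_F}{\|X\|_F}.$$

**Rigidity.** We claim that $\varrho<1$. Suppose that $X=W\circ Y$ is tangent, so that $XW^\top$ and $W^\top X$ are skew-symmetric. Take rows $k,l$ and columns $i,j$ whose four entries are all nonzero. The two skew-symmetry conditions give
$$Y_{ki}+Y_{li}=Y_{kj}+Y_{lj},\qquad Y_{ki}+Y_{kj}=Y_{li}+Y_{lj}.$$
So opposite corners carry equal values.

Write $y(k,b)=Y_{k,k+b}$. For $b\in\{1,2,4\}$, use rows $k,k-b$ and columns $k,k+b$. This gives
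$$y(k,b)=y(k-b,b),\qquad y(k,0)=y(k-b,2b).$$
The first identity makes $y(\cdot,b)$ constant for $b=1,2,4$. The second then makes all values of $y$ equal. The diagonal of $XW^\top$ vanishes, so the common value is zero. Thus $X=0$, and $\varrho<1$ by compactness.

**The sparse limit.** For Bernoulli–Gaussian sources, $L(u)=1-\theta+\theta e^{-u/\theta}$ and
$$1-a(u)=\frac{e^{-u/\theta}}{L(u)},\qquad0\le ua'(u)\le\frac{(u/\theta)e^{-u/\theta}}{1-\theta}.$$
By dominated convergence, $c_*\to1$ and $k_*\to0$ as $\theta\to0$. The number $\varrho$ does not depend on $\theta$. So for small $\theta$ the derivative has norm less than 1, and $W$ is an attractor. ∎

## E Technical Lemmas

**Lemma E.1.** *Let $p$ be a unit vector with support $\Omega$, where $|\Omega|\ge2$, and let $0<\tau\le1$. Let $K$ be symmetric, with $K\succeq(1+2\tau)I$ on $U_p$ and $K=0$ on $U_p^\perp$. Let $B\subseteq\mathbb S^{d-1}$ lie within distance $1/2$ of $p$. Suppose that a map $\Psi$ of the sphere satisfies*
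$$\|\Psi w-\Psi w'-K(w-w')\|\le\tfrac\tau2\|w-w'\|\qquad(w,w'\in B).$$
*Then the points whose orbits stay in $B$ form a null set.*

*Proof.* Let $v\ne0$ be the difference of two such points. Write $v=v_1+v_2$, with $v_1\in U_p$ and $v_2\in U_p^\perp$.

Suppose $\|v_1\|\ge\|v_2\|$. After one step, the first component has norm at least $(1+\tau)\|v_1\|$ and the second has norm at most $\|v_1\|$. Repeating this makes the difference unbounded, which is impossible. Hence $\|v_1\|<\|v_2\|$.

The vector $v$ is orthogonal to the midpoint of the two points, so $|\langle p,v\rangle|\le\|v\|/2$. Therefore
$$\|v\|^2\le2\|v_2\|^2\le2\|v_{\Omega^c}\|^2+\tfrac12\|v\|^2,$$
and $\|v\|\le2\|v_{\Omega^c}\|$. The set in question is thus a Lipschitz image of a subset of $\mathbb R^{d-|\Omega|}$. Since $d-|\Omega|\le d-2$, it is null. ∎

**Lemma E.2.** *Let $\Psi$ be a real-analytic map from a connected open subset of the sphere into the sphere. If its derivative is injective at one point, then preimages of null sets are null.*

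*Proof.* The squared Jacobian determinant is analytic and not identically zero, so its zero set is null. The complement is a countable union of open sets on each of which $\Psi$ is a diffeomorphism onto its image. ∎
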